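\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\def\id{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf The Energy Needed by a Direct Coupling Coherent Quantum Observer to Reproduce the Markov Correlations of a Finite Level System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much energy a closed, directly coupled quantum observer needs in order to take the place of the white noise fields acting on a finite level quantum system. The total Hamiltonian is time independent and nonnegative, and the $n$-time correlations given by the quantum regression formula are to be reproduced to within $\eps$ on a fixed finite time interval. For every dissipative Lindblad generator and every fixed $n\ge3$, the least mean energy is shown to be $\eps^{-1/2+o(1)}$. For $n\ge4$, exact agreement is impossible even with infinite mean energy. For $n=2$, the least energy lies between $c\eps^{-1/3}$ and $\eps^{-1/2-o(1)}$, and the exponent is $1/3$ for Pauli noise and $1/2$ for spontaneous emission. For $n=1$ and a nondegenerate generator, it is only $(\lambda_*/\pi+o(1))\log(1/\eps)$, where $\lambda_*$ is the value of a semidefinite program. The results are illustrated by the observation of one spin component of a qubit.
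\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system which acquires information about a quantum plant without a measurement being made. In the papers \cite{MJ12,MEPUJ13}, the observer is connected to the plant through white noise fields. The paper \cite{Pet14} removes the fields and couples a qubit directly to an oscillator with a positive Hamiltonian, so that the whole system is closed; see also \cite{Pet15,VP18}. In that case the observer converges only in a time averaged sense. This raises the question of whether a more elaborate closed observer, still with energy bounded below, can do everything that the fields do, and at what cost.

A field coupled finite level system obeys a Lindblad master equation \cite{GKS76,Lin76}. Its correlations at several times obey the quantum regression formula \cite{Lax63,HP84}. These correlations determine noise spectra, the statistics of successive measurements and the response to control pulses. Hence, they must also be reproduced if the closed observer is to replace the fields in a control system.

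Several papers consider whether the master equation alone can hold exactly in a closed system. For a dissipative equation, the Hamiltonian has to be unbounded \cite{vE22}. It can be positive in the case of dephasing \cite{BF17}, but not if a population decays exponentially to zero \cite{FL23}. The recent paper \cite{Nak26} shows that if the Hamiltonian is bounded below, then the mean energy has to be infinite. Regarding correlations, the regression formula is known to conflict with thermal equilibrium; see \cite{Tal86,FO96,Lin96}. It holds exactly in certain models whose spectrum is the whole real line; e.g., see \cite{LC22}. These results do not say whether a closed system with positive energy, prepared in an arbitrary state, can satisfy the regression formula. Nor do they give the energy needed for a prescribed accuracy.

In this paper, we study the least mean energy $E_n(\eps)$ with which all $n$-time correlations can be reproduced to within $\eps$ on a fixed interval $[0,T]$. No restriction is placed on the size, structure or initial state of the observer. For every dissipative generator, every $\eta>0$ and all small $\eps$, we show that
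\[
E_2(\eps)\ge c\,\eps^{-1/3},\qquad
E_3(\eps)\ge \frac{c\,\eps^{-1/2}}{\log^2(1/\eps)},\qquad
E_4(\eps)\ge c\,\eps^{-1/2},\qquad
E_n(\eps)\le C_{n,\eta}\,\eps^{-1/2-\eta};
\]
see Theorems \ref{T1} and \ref{T2}. Thus the exponent is $1/2$ for all $n\ge3$, whatever the generator. We also show that no Hamiltonian which is bounded below gives the four-time correlations exactly. For $n=2$, the exponent depends on the generator. It is $1/3$ for Pauli noise (Theorem \ref{T3}) and $1/2$ for spontaneous emission (Remark \ref{R3}), and we do not determine it in general. In contrast, the master equation of a nondegenerate generator needs only logarithmic energy, and we find the leading constant (Theorem \ref{T4}). For the master equation of a dephasing qubit, a bank of the observers of \cite{Pet14} turns out to be asymptotically optimal among all closed systems.

\section{Quantum Systems}
We begin with the field coupled system. Its Hilbert space is $\C^d$ and its variables belong to the algebra $M_d$ of $d\times d$ matrices. It may be a plant alone, or a plant together with a field coupled finite level observer. In the Heisenberg picture, its generator is
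\begin{equation}\label{gen}
\Lc(x)=i[H_p,x]+\sum_k\Big(L_k^*xL_k-\tfrac12L_k^*L_kx-\tfrac12xL_k^*L_k\Big),
\end{equation}
where $H_p=H_p^*$, and we write $\Lambda_t=e^{t\Lc}$. The generator is \emph{dissipative} if some $L_k$ is not a multiple of $I$. It is \emph{nondegenerate} if $d\ge2$ and the matrices $I,L_1,L_2,\dots$ span $M_d$. The nondegenerate generators form an open dense subset of all generators.

For times $0\le t_1\le\dots\le t_n$ and matrices $x_j,y_j\in M_d$, the regression formula gives the \emph{$n$-time correlation}
\begin{equation}\label{reg}
K=\Lambda_{t_1}\Big(y_1\Lambda_{t_2-t_1}\big(y_2\cdots\Lambda_{t_n-t_{n-1}}(y_nx_n)\cdots x_2\big)x_1\Big)\in M_d .
\end{equation}
The case $n=1$ is the master equation, and the case $n=2$ is the usual quantum regression theorem.

By a \emph{channel} we mean a unital completely positive map. Fix a basis $e_0=I,e_1,\dots,e_{d^2-1}$ of $M_d$ with $\tr e_a=0$ for $a\ge1$. Every linear map on $M_d$ can be written uniquely as $x\mapsto\sum c_{ab}e_a^*xe_b$. It is completely positive if and only if its \emph{coefficient matrix} $(c_{ab})$ is positive semidefinite. The generator $\Lc$ is nondegenerate if and only if the block $a,b\ge1$ of its coefficient matrix is positive definite.

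We next describe the directly coupled system. A \emph{closed observer} consists of a Hilbert space $\mathfrak H_o$, a unit vector $\Omega\in\mathfrak H_o$ and a self-adjoint total Hamiltonian $H\ge0$ on $\C^d\otimes\mathfrak H_o$. Any Hamiltonian which is bounded below has this form after a constant is added. We write
\[
V\psi=\psi\otimes\Omega,\qquad x(t)=e^{iHt}(x\otimes I)e^{-iHt}.
\]
The $n$-time correlations and the \emph{energy} of the closed observer are
\begin{equation}\label{closed}
\tilde K=V^*y_1(t_1)\cdots y_n(t_n)\,x_n(t_n)\cdots x_1(t_1)V,\qquad E=\|H^{1/2}V\|^2\in[0,\infty].
\end{equation}
That is, $E$ is the largest mean value of $H$ over the initial states $\psi\otimes\Omega$.

\begin{remark}\label{R1}
Mixed observer states are covered by this description, since they can be purified using a system with zero Hamiltonian. Also, suppose that a closed observer is chosen at random. Then the direct sum or direct integral over the choices is a closed observer. Its correlations are the averaged correlations, and its energy is at most the averaged energy.
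\end{remark}

\section{Direct Coupling Realizations}
Fix a time horizon $0<T<\infty$. The following definition expresses the requirement that the closed observer can stand in for the fields.

\begin{definition}\label{D1}
Let $n\ge1$ and $\eps\ge0$. A closed observer is an \emph{$(n,\eps)$-realization} of $\Lc$ if $\|\tilde K-K\|\le\eps$ whenever $0\le t_1\le\dots\le t_n\le T$ and $\|x_j\|,\|y_j\|\le1$. The infimum of the energies of all $(n,\eps)$-realizations is denoted by $E_n(\eps)$.
\end{definition}

Since some of the matrices can be taken to be $I$, the quantity $E_n(\eps)$ is nondecreasing in $n$.

\begin{remark}\label{R2}
By the uniqueness of the Stinespring dilation, a $(1,0)$-realization holds at each time, up to an isometry, the same information about the initial state as the output fields would. This is the reason for calling it an observer. It is not required to be a linear quantum system, and the general constructions below are nonlinear.
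\end{remark}

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They may depend on $\Lc$, $T$, $n$ and a smoothness index $N$, but not on $\eps$ or on the realization. In the constructions, it is enough to obtain an error $C\eps$, since $\eps$ can then be rescaled.

\section{Lower Bounds on the Energy}\label{S4}
Let $\Lc$ be dissipative and consider an $(n,\eps)$-realization with $n\ge2$ and $\eps\ge0$. Its energy may be infinite. Choose a unit vector $\psi$ which is not a common eigenvector of the $L_k$, and put $P=|\psi\rangle\langle\psi|$, $Q=I-P$ and $\Psi=V\psi$. Then
\[
\gamma:=\langle\psi,\Lc(Q)\psi\rangle=\sum_k\|QL_k\psi\|^2>0 .
\]
We will give lower bounds for the tail of the energy distribution,
\begin{equation}\label{tail}
\mu(R)=\langle\Psi,1(H>R)\Psi\rangle\le E/R .
\end{equation}
The regression formula makes $Q(t)$ fluctuate as strongly at large negative frequencies as at large positive ones. This symmetry is also behind the equilibrium results \cite{Tal86,FO96,Lin96}. Here we use the fact that fluctuations at frequency $-R$ can only come from the part of the state with energy above $R$. We isolate this part, and then show that it cannot fluctuate strongly enough unless it has substantial weight.

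We use two time scales $\tau$ and $h$ satisfying
\begin{equation}\label{scales}
0<\tau\le\tau_0,\qquad 0<h\le\tau^2,\qquad \eps\le\tau h,
\end{equation}
where $\tau_0\le\min(1,T)/5$ is a small constant to be fixed below.

\subsection{Splitting the state}
Fix a real function $g\in C_c^\infty((1,2))$ with $\int g^2=1$. Put $g_\tau(s)=\tau^{-1/2}g(s/\tau)$ and $\hat g_\tau(e)=(2\pi)^{-1/2}\int g_\tau(s)e^{ies}ds$. By the Plancherel theorem, the time averaged state has the two expressions
\[
\rho=\int g_\tau(s)^2\,e^{-iHs}|\Psi\rangle\langle\Psi|e^{iHs}\,ds=\int|\Psi_e\rangle\langle\Psi_e|\,de,\qquad \Psi_e=\hat g_\tau(e-H)\Psi .
\]
Let $\rho_0$ and $\rho_1$ be the parts of the second integral over $e\le2/h$ and $e>2/h$ respectively. Both are positive operators. Since $\int_{|e|>1/h}|\hat g_\tau|^2\le C(h/\tau)^4\le Ch^2$, we have
\begin{equation}\label{split}
p:=\tr\rho_1\le\mu(1/h)+Ch^2,\qquad \tr\big(\rho_0\,1(H>3/h)\big)\le Ch^2 .
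\end{equation}
Also, since $\rho_1\le\rho$, every bounded operator $D$ satisfies
\begin{equation}\label{CS}
|\tr\rho_1D|\le\sqrt p\,(\tr\rho D^*D)^{1/2}.
\end{equation}

\subsection{Negative frequency fluctuations}
Fix a Schwartz function $w$ such that $\int w(t)e^{i\omega t}dt$ is supported in $-5\le\omega\le-4$. Then $\int w=0$, and we normalize $w$ so that
\[
\iint\overline{w(t)}w(t')\min(t,t')\,dt\,dt'=\int\Big|\int_s^\infty w(t)\,dt\Big|^2ds=1 .
\]
Define $Y(a)=\int w(t)Q(a+ht)\,dt$. If a vector $\phi$ has energy at most $3/h$, then the function $t\mapsto Q(a+ht)\phi$ contains only frequencies $\omega\ge-3$, because $H\ge0$. Hence $Y(a)1(H\le3/h)=0$, and (\ref{split}) gives
\begin{equation}\label{low}
\tr\rho_0Y(a)^*Y(a)\le Ch^2 .
\end{equation}

We now compute the same quantity in the state $\rho$. Let $q(r)=\langle\psi,\Lambda_r(Q)\psi\rangle$, so that $q'(r)=\gamma+O(r)$. For $0\le r_1\le r_2\le4\tau$, put $z=\Lambda_{r_2-r_1}(Q)-Q$. Since $Q\psi=0$, Definition \ref{D1} gives
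\[
\langle\Psi,Q(r_2)Q(r_1)\Psi\rangle=q(r_1)+\langle\psi,\Lambda_{r_1}(zQ)\psi\rangle+O(\eps)=q(r_1)+O\big(\tau(r_2-r_1)+\eps\big).
\]
The opposite order of the operators gives the complex conjugate. Thus, for $\tau\le r\le3\tau$ and $|t|,|t'|\le\tau/h$,
\[
\langle\Psi,Q(r+ht)Q(r+ht')\Psi\rangle=q(r)+\gamma h\min(t,t')+O\big(\tau h(1+|t|+|t'|)\big).
\]
Integrate this against $\overline{w(t)}w(t')$. The remaining values of $t,t'$ contribute $O((h/\tau)^4)=O(h^2)$, and so $\|Y(r)\Psi\|^2=\gamma h+O(\tau h)$. Therefore $\tr\rho Y(a)^*Y(a)=\gamma h+O(\tau h)$ for $0\le a\le\tau$. Using (\ref{low}), we can fix $\tau_0$ so small that
\begin{equation}\label{high}
\tr\rho_1Y(a)^*Y(a)\ge\gamma h/2,\qquad 0\le a\le\tau .
\end{equation}

The fluctuations in $\rho_1$ are measured by the function
\[
v(u)=\frac1\tau\int_0^\tau\tr\rho_1\big(Q(a+u)-Q(a)\big)^2\,da .
\]
Since $Y(a)=\int w(t)(Q(a+ht)-Q(a))dt$, the Cauchy--Schwarz inequality and (\ref{high}) give $\gamma h/2\le\|w\|_1\int|w(t)|v(ht)\,dt$. The integrand defining $v$ lies in $[0,p]$. Hence, shifting the interval of integration by $u$ changes the average by at most $p|u|/\tau$. In particular, $v(-u)\le v(u)+pu/\tau$ for $u>0$. Also, $v(u)\le p|u|/\tau$ for $|u|\ge\tau$. It follows that, for any $\beta\geq0$,
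\begin{equation}\label{key}
v(u)\le\beta(u+h)\ \text{ for all }0<u\le\tau\qquad\Longrightarrow\qquad \beta+p/\tau\ge c .
\end{equation}
It remains to bound $v(u)$ for $0<u\le\tau$. In what follows, $r$ and $r'$ lie in $[\tau,3\tau]$.

\subsection{Two times}
We have the identity
\[
\big(Q(a+u)-Q(a)\big)^2=Q(a+u)-Q(a)+P(a+u)Q(a)+Q(a)P(a+u).
\]
Together with (\ref{CS}), this implies
\begin{equation}\label{vD}
v(u)\le pu/\tau+2\sqrt p\,(\tr\rho D_u^*D_u)^{1/2},\qquad D_u=\frac1\tau\int_0^\tau P(a+u)Q(a)\,da .
\end{equation}
Since $Q\Lambda_u(P)Q\le CuQ$, the two-time correlations give
\begin{equation}\label{return}
\|P(r+u)Q(r)\Psi\|^2\le\big\langle\psi,\Lambda_r\big(Q\Lambda_u(P)Q\big)\psi\big\rangle+\eps\le C\tau u+\eps .
\end{equation}
Hence $\tr\rho D_u^*D_u\le C\tau(u+h)$. Now take $h=\tau^2$, so that (\ref{scales}) requires $\eps\le h^{3/2}$. Then (\ref{key}) applies with $\beta=p/\tau+C\sqrt{p/\tau}$. We conclude that $p\ge c\tau=c\sqrt h$.

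\subsection{Three times}
Suppose that $n\ge3$, and take $\tau=\tau_0$ and $\sqrt\eps\le h\le\tau_0^2$. Let
\[
\Delta_1=Q(r+u_1)-Q(r),\qquad\Delta_2=Q(r+u_1+u_2)-Q(r+u_1).
\]
The quantity $\|\Delta_2\Delta_1\Psi\|^2$ is a signed sum of sixteen three-time correlations. The corresponding sum of expressions (\ref{reg}) is a smooth function of $u_1,u_2\ge0$ which vanishes when either variable is zero. It is therefore $O(u_1u_2)$. Thus $\|\Delta_2\Delta_1\Psi\|\le C(u+h)$ when $u_1=u_2=u\le\tau$. Expanding $(\Delta_1+\Delta_2)^2$ and using (\ref{CS}), we obtain
\[
v(2u)\ge2v(u)-pu/\tau-C\sqrt p\,(u+h),\qquad\text{and so}\qquad \frac{v(u)}u\le\frac{v(2u)}{2u}+C\sqrt p\,\Big(1+\frac hu\Big).
\]
We iterate this until the argument exceeds $\tau$, at which point the quotient is at most $p/\tau$. This gives
\[
v(u)\le C\sqrt p\,\big(u\log(1/u)+h\big)\le C\sqrt p\,\log(1/h)\,(u+h).
\]
Hence (\ref{key}) implies $p\ge c/\log^2(1/h)$.

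\subsection{Four times}
Suppose that $n\ge4$, and again take $\tau=\tau_0$ and $\sqrt\eps\le h\le\tau_0^2$. If $r+u\le r'$, then the inner product of $P(r+u)Q(r)\Psi$ and $P(r'+u)Q(r')\Psi$ is within $\eps$ of
\[
\big\langle\psi,\Lambda_r\big(Q\Lambda_u(Pz)\big)\psi\big\rangle,\qquad z=\Lambda_{r'-r-u}\big(\Lambda_u(P)Q\big).
\]
Since $PQ=QP=0$, we have $\|z\|\le Cu$ and $\|Q\Lambda_u(Pz)\|\le Cu\|z\|\le Cu^2$. The pairs with $|r-r'|<u$ form a set of measure $O(u)$. For these pairs, (\ref{return}) bounds the inner product by $Cu+\eps$. Hence $\tr\rho D_u^*D_u\le C(u^2+\eps)\le C(u+h)^2$. By (\ref{vD}), the implication (\ref{key}) applies with $\beta=C\sqrt p$, and so $p\ge c$.

In each of the three cases, we now put $h=1/R$ and use (\ref{split}) and (\ref{tail}). We also note that $\mu(R)\to0$ as $R\to\infty$ for any closed observer. This proves our first main result.

\begin{theorem}\label{T1}
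Let $\Lc$ be dissipative. There are constants $c,R_0>0$, depending only on $\Lc$ and $T$, such that every $(n,\eps)$-realization satisfies
\[
\mu(R)\ge\begin{cases}
cR^{-1/2}&\text{if }n\ge2\text{ and }R_0\le R\le\eps^{-2/3},\\
c(\log R)^{-2}&\text{if }n\ge3\text{ and }R_0\le R\le\eps^{-1/2},\\
c&\text{if }n\ge4\text{ and }R_0\le R\le\eps^{-1/2},
\end{cases}
\]
with no upper limit on $R$ when $\eps=0$. Consequently, for all small $\eps>0$,
\[
E_2(\eps)\ge c\eps^{-1/3},\qquad E_3(\eps)\ge c\eps^{-1/2}/\log^2(1/\eps),\qquad E_4(\eps)\ge c\eps^{-1/2}.
\]
Furthermore, there is no $(4,0)$-realization, whether of finite or infinite energy.
\end{theorem}

\begin{remark}\label{R3}
Consider spontaneous emission, for which $d=2$, $H_p=0$ and there is a single coupling operator, proportional to the lowering operator. Let $\psi$ be the excited state. Then $Q\Lambda_u(P)Q=0$, and (\ref{return}) gives $\tr\rho D_u^*D_u\le\eps$. Hence, the conclusion of the four-time argument holds for $n=2$, and $E_2(\eps)\ge c\eps^{-1/2}$.
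\end{remark}

\section{Constructing a Direct Coupling Realization}\label{S5}
We now show that the exponent $1/2$ is attained for every generator. The fields are replaced by repeated interactions of duration $\delta$; e.g., see \cite{AP06}. Instantaneous interactions give an error of order $\delta^2$ but have infinite bandwidth. Smoothing them in the obvious way gives an error of order $\delta$. We will use smooth random pulses which keep the error $\delta^2$ and have mean bandwidth of order $1/\delta$.

\subsection{Removing the time dependence}
We first convert a driven system into a closed observer, using the clock construction of \cite{How74}. Let $\mathfrak K$ be a finite dimensional space with a given initial vector, and fix an integer $N\geq1$. Let $W(t)$, $t\in\R$, be a $C^N$ family of unitaries on $\C^d\otimes\mathfrak K$, and let $f\in C_c^\infty(\R)$ be real with $\int f^2=1$. Suppose that, for some bandwidth $B>0$,
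\begin{equation}\label{band}
\sup_t\|W^{(j)}(t)\|\le CB^j,\qquad\|f^{(j)}\|_2\le CB^j,\qquad1\le j\le N .
\end{equation}
By the \emph{driven system started at $\xi$}, we mean the system whose evolution up to time $t$ is $W(\xi+t)W(\xi)^*$.

On $L^2(\R;\C^d\otimes\mathfrak K)$, let $\mathbf W$ be multiplication by $W(\xi)$ and let $H_0=\mathbf W(-i\,d/d\xi)\mathbf W^*$. Then $x^0(t)=e^{iH_0t}xe^{-iH_0t}$ is multiplication by
\[
W(\xi)W(\xi+t)^*\,x\,W(\xi+t)W(\xi)^* .
\]
Give the clock the initial wave function $f$. The correlations generated by $H_0$ are then those of the driven system, averaged over a starting time $\xi$ with density $f^2$.

The operator $H_0$ is not bounded below, and so we replace it by $H=\max(H_0+R,0)$. By the Leibniz rule and (\ref{band}),
\[
\|H_0^Nx_j^0(t_j)\cdots x_1^0(t_1)V\|\le CB^N,\qquad0\le j\le n .
\]
Also, $e^{-iHt}=e^{-iRt}e^{-iH_0t}$ on the range of $1(H_0\ge-R)$. Replacing the evolution operators one at a time, we see that each correlation changes by at most $C(B/R)^N$. The energy is at most $R+\|H_0V\|\le R+CB$. The choice $R=B\eps^{-1/N}$ gives the following lemma.

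\begin{lemma}\label{L1}
Suppose that (\ref{band}) holds and $0<\eps<1$. Then there is a closed observer with energy at most $CB\eps^{-1/N}$ whose $n$-time correlations are within $C\eps$ of those of the driven system, averaged over a starting time with density $f^2$.
\end{lemma}

\subsection{Repeated interactions}
For later use, we allow the generator to depend on time. Let $\Lc_t$, $t\in\R$, be generators of the form (\ref{gen}) such that
\begin{equation}\label{lip}
\|\Lc_t\|\le\nu,\qquad\|\Lc_t-\Lc_s\|\le\nu^2|t-s| .
\end{equation}
Define channels $\Lambda_{s,t}$, $s\le t$, by $\partial_t\Lambda_{s,t}=\Lambda_{s,t}\Lc_t$ and $\Lambda_{s,s}=\id$. Let $K(t_0,\dots,t_n)$ be the expression (\ref{reg}) with $\Lambda_{t_{j-1},t_j}$ as its $j$th channel. The correlations to be reproduced are those with $t_0=0$. By rescaling time, we may assume that $\nu=1$. The constants in the rest of this construction then depend only on $d$, $n$ and $N$, and not on $T$. On the convex set $t_0\le\dots\le t_n$, the gradient of $K$ is Lipschitz with constant $C$.

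Divide time into slots $[m\delta,(m+1)\delta]$, where $\delta$ is small. Only finitely many slots, covering $[-2\delta,T+2\delta]$, are used. Each slot has its own auxiliary system $\C^{d^2}$, initially in the state $|0\rangle$.

The channel of a slot is $\id+O(\delta)$. By diagonalizing its coefficient matrix, we can write it as $x\mapsto\sum_ak_a^*xk_a$, where $k_0=I+O(\delta)$ and $k_a=O(\sqrt\delta)$ for $a\ge1$. Put $J=\sum_{a\ge1}k_a\otimes|a\rangle\langle0|$. The isometries $\sum_ak_a\otimes|a\rangle$ and $e^{J-J^*}(I\otimes|0\rangle)$ differ by $O(\delta)$, and so they are related by a unitary of the form $I+O(\delta)$. Taking a logarithm, we obtain a skew-Hermitian matrix $Z_m=J-J^*+O(\delta)$ such that
\[
\Lambda_{m\delta,(m+1)\delta}(x)=\langle0|e^{-Z_m}(x\otimes I)e^{Z_m}|0\rangle .
\]
Let $Z_m'$ and $Z_m''$ be the odd and even parts of $Z_m$ under conjugation by the parity operator $2|0\rangle\langle0|-I$. Then
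\begin{equation}\label{parity}
\|Z_m'\|\le C\sqrt\delta,\qquad\|Z_m''\|\le C\delta .
\end{equation}

A \emph{pulse} is a bounded real function $A$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It defines the unitaries
\[
W_A(t)=\prod_m\exp\big(A(t/\delta-m)Z_m\big),
\]
where later slots stand to the left. Let $K_{A,\xi}$ be the correlation of this driven system started at $\xi$. For the clock, we take $f(\xi)=\delta^{-1/2}f_0(\xi/\delta)$, where $f_0$ is smooth, even, supported in $[-1,1]$ and satisfies $\sum_{m\in\mathbb Z}f_0(r+m)^2=1$. Then $\Ex\xi=0$, and $\xi/\delta$ is uniformly distributed modulo $1$.

We claim that, for fixed $\xi$, times and matrices,
\begin{equation}\label{quad}
K_{A,\xi}=\mathcal P_\xi(A)+O\big(\delta^2(1+\|A\|_\infty)^4\big),
\end{equation}
where $\mathcal P_\xi$ is a polynomial of degree at most two in the values of $A$ at finitely many fixed points.

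To prove this, call a slot \emph{cut} if its interior contains one of the times $\xi+t_j$, $0\le j\le n$. The evolution between two consecutive times is the ordered product of the factors $\exp(\alpha Z_m)$, where $\alpha$ is the corresponding increment of $A$. For a slot which is not cut, $\alpha$ is $0$ or $1$ and does not depend on $A$. The cut slots contribute at most $4n$ nontrivial factors to $K_{A,\xi}$. In these factors, replace $Z_m$ by $\zeta Z_m'+\zeta^2Z_m''$, where $-1\le\zeta\le1$. The factors remain unitary. Conjugation by the parity operators of the cut slots shows that the resulting correlation is an even function of $\zeta$. By (\ref{parity}), its fourth derivative is at most $C\delta^2(1+\|A\|_\infty)^4$. Its Taylor coefficients of orders zero and two have degree at most two in the increments $\alpha$. Taylor's formula at $\zeta=1$ now gives (\ref{quad}).

\subsection{Choice of the pulses}
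By (\ref{quad}), only the first two moments of a random pulse matter. Hence, we can exchange one random pulse for another, as in Lindeberg's proof of the central limit theorem. Fix a smooth nondecreasing pulse $F$ with $\int_0^1F=1/2$.

First consider the instantaneous pulse $A_0(r)=1(F(r)>U)$, where $U$ is uniform on $(0,1)$ and independent of $\xi$. Write $(\xi+t_j)/\delta=m_j+r_j$ with $m_j\in\mathbb Z$ and $0\le r_j<1$. Each slot now acts either completely or not at all between two consecutive times. Therefore
\[
K_{A_0,\xi}=K(t_0',\dots,t_n'),\qquad t_j'=\delta\big(m_j+A_0(r_j)\big).
\]
The times $t_j'$ are nondecreasing in $j$ and satisfy $|t_j'-t_j|\le2\delta$. Also, $\Ex t_j'=t_j+\Ex\xi+\delta\,\Ex(F(r_j)-r_j)=t_j$. Since the gradient of $K$ is Lipschitz,
\begin{equation}\label{sharp}
\Ex K_{A_0,\xi}=K(0,t_1,\dots,t_n)+O(\delta^2).
\end{equation}

Next choose an integer $k\ge1$ with probability $p_k$ proportional to $k^{-5/2}$, together with an independent fair sign, and put
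\[
A_1(r)=F(r)\pm\frac{\sqrt2}{\pi k\sqrt{p_k}}\,\sin\big(\pi kF(r)\big).
\]
This pulse is smooth. The eigenfunction expansion of the Brownian bridge covariance,
\[
\sum_{k\ge1}\frac{2\sin(\pi ka)\sin(\pi kb)}{\pi^2k^2}=\min(a,b)-ab,\qquad a,b\in[0,1],
\]
shows that $A_0$ and $A_1$ have the same mean $F(r)$ and the same second moments $\min(F(r),F(r'))$. Also, $\|A_1\|_\infty\le Ck^{1/4}$, and so $\Ex\|A_1\|_\infty^4\le C\sum k^{-3/2}<\infty$. It follows from (\ref{quad}) that (\ref{sharp}) holds with $A_1$ in place of $A_0$.

For a given $k$, the functions $W_{A_1}$ and $f$ satisfy (\ref{band}) with $B=k^{5/4}/\delta$. Thus $\Ex B\le C\delta^{-1}\sum k^{-5/4}\le C/\delta$. We take $\delta=\sqrt\eps$, apply Lemma \ref{L1} for each $k$ and each sign, and combine the resulting observers as in Remark \ref{R1}. The error is $O(\eps)$ and the energy is at most $C\eps^{-1/2-1/N}$. Since $N$ is arbitrary, this construction and Theorem \ref{T1} give our second main result.

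\begin{theorem}\label{T2}
For every $d$, $n$ and $\eta>0$, there are constants $C,\eps_0>0$ with the following property. If the generators $\Lc_t$ satisfy (\ref{lip}) and $0<\eps\le\eps_0$, then their $n$-time correlations on $[0,T]$ are reproduced to within $\eps$ by a closed observer with energy at most $C\nu\eps^{-1/2-\eta}$. In particular, for every dissipative generator $\Lc$ and every $n\ge3$,
\[
\lim_{\eps\to0}\frac{\log E_n(\eps)}{\log(1/\eps)}=\frac12 .
\]
\end{theorem}

\section{Two-Time Correlations for Pauli Noise}\label{S6}
We now show that the exponent $1/3$ in Theorem \ref{T1} cannot be improved. Suppose that the system consists of one or more qubits and that
\begin{equation}\label{pauli}
\Lc(x)=\sum_{k=1}^l\gamma_k(S_kxS_k-x)=\lambda\big(\Phi(x)-x\big),\qquad\lambda=\sum_k\gamma_k,
\end{equation}
where $l\geq1$, $\gamma_k>0$ and each $S_k\ne I$ is a Pauli string; i.e., a tensor product of matrices $I,\sigma_1,\sigma_2,\sigma_3$. The correlations (\ref{reg}) are obtained by applying each $S_k$ at the times of an independent Poisson process of rate $\gamma_k$ and averaging. In this description, a Pauli string $x$ evolves into $x\prod c_k(t)$, where the product is over those $S_k$ which anticommute with $x$. Here $c_k(t)=\pm1$ is a telegraph signal which starts at $1$ and changes sign at rate $\gamma_k$.

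\subsection{A smooth substitute for the telegraph signal}
Let $X$ be a standard Cauchy variable, so that $\Ex e^{iXs}=e^{-|s|}$. Cauchy averaging is a familiar way of producing exponential dephasing; e.g., see \cite{BF17}. For $\theta>0$, put $\varphi(\theta)=\frac12\log(e^{2\theta}-1)$ and define the unit vector
\[
b(\theta)=\Big(\sqrt{1-e^{-2\theta}}\cos X\varphi(\theta),\ \sqrt{1-e^{-2\theta}}\sin X\varphi(\theta),\ e^{-\theta}\Big),
\]
with $b(0)=(0,0,1)$. Let $u(\theta)=\sum_ab_a(\theta)\sigma_a$ act on an auxiliary qubit in the state $|0\rangle$, where $\sigma_3|0\rangle=|0\rangle$.

Let $\theta\le\theta'$, and use a prime for quantities evaluated at $\theta'$. Since $\sqrt{1-e^{-2\theta}}=e^{\varphi(\theta)-\theta}$, we have
\[
\Ex\,b\cdot b'=e^{-\theta-\theta'}\big(1+e^{2\varphi(\theta)}\big)=e^{\theta-\theta'} .
\]
The imaginary part of $\langle0|uu'|0\rangle$ is odd in $X$. Also, $uu'u=2(b\cdot b')u-u'$, and $\langle0|u|0\rangle$ does not depend on $X$. Writing $\langle\cdot\rangle=\Ex\langle0|\cdot|0\rangle$, we obtain
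\begin{equation}\label{tele}
u^2=I,\qquad\langle u\rangle=e^{-\theta},\qquad\langle uu'\rangle=\langle u'u\rangle=e^{\theta-\theta'},\qquad\langle uu'u\rangle=e^{-\theta'} .
\end{equation}
When $\theta=2\gamma_kt$ and $\theta'=2\gamma_kt'$, these are exactly the corresponding moments of $c_k(t)$ and $c_k(t')$. Note that $u(\theta)=\mathcal R(\theta)^*\sigma_3\mathcal R(\theta)$, where
\[
\mathcal R(\theta)=\sqrt{\tfrac{1+e^{-\theta}}2}\;I+i\sqrt{\tfrac{1-e^{-\theta}}2}\,\big(\sigma_2\cos X\varphi(\theta)-\sigma_1\sin X\varphi(\theta)\big),\qquad\mathcal R(0)=I .
\]

This rotation is singular at $\theta=0$, and so we switch the noise on gradually over a short time $\tau$. Fix a function $\Theta_0$ which vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$, equals $r^{2N+2}$ for small $r>0$, and satisfies $0\le\Theta_0'\le1$ with $\Theta_0'=1$ on $[1,\infty)$. Put $\Theta(t)=\tau\Theta_0(t/\tau)$. Take one auxiliary qubit and one independent Cauchy variable $X_k$ for each $k$. Let $\mathcal G$ be the product of the controlled gates $I\otimes|0\rangle\langle0|_k+S_k\otimes|1\rangle\langle1|_k$, and define
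\[
W(t)=\mathcal G\Big(\bigotimes_k\mathcal R_k\big(2\gamma_k\Theta(t)\big)\Big)\mathcal G^* .
\]
For a Pauli string $x$, we have $W(t)^*xW(t)=\mathcal G\big(x\otimes\prod u_k(2\gamma_k\Theta(t))\big)\mathcal G^*$, where the product is again over the anticommuting $S_k$. Moreover, $\mathcal G$ fixes the initial states. A two-time correlation of Pauli strings therefore factorizes into the moments (\ref{tele}). Also, $W(\xi)=I$ for $\xi\le0$. By linearity, the driven system started at $\xi\le0$ has, after averaging over the $X_k$, exactly the two-time correlations $K^\xi$ of the generator $\Theta'(t+\xi)\Lc$.

We now check (\ref{band}). For $1\le j\le N$, $\theta>0$ and $t>0$,
\[
\|\mathcal R^{(j)}(\theta)\|\le C(1+|X|)^j\min(\theta,1)^{1/2-j},\qquad|\Theta^{(j)}(t)|\le\frac{C\min(\Theta(t),1)}{\min(t,\tau)^j}.
\]
Furthermore, $\Theta(t)^{1/2}\le C(t/\tau)^{N+1}$ for $0\le t\le\tau$. By the chain rule, $W$ is $C^N$ and satisfies (\ref{band}) with $B=(1+\max_k|X_k|)/\tau$. We take $f$ to be a fixed bump function, rescaled so that it is supported in $(-\tau,0)$. We also replace $X_k$ by $0$ whenever $|X_k|>1/\eps$. This changes the correlations by $O(\eps)$ and gives $\Ex B\le C\tau^{-1}\log(1/\eps)$. By Lemma \ref{L1} and Remark \ref{R1}, the averaged correlations $\Ex K^\xi$ are reproduced to within $C\eps$ with energy at most
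\begin{equation}\label{cheap}
C\tau^{-1}\eps^{-1/N}\log(1/\eps).
\end{equation}

\subsection{Restoring the early jumps}
Fix $\xi\in(-\tau,0)$. The gradual start omits jumps $\Phi$ at the rate $\lambda(1-\Theta'(t+\xi))$, which vanishes for $t\ge2\tau$. The probability that no jump has been omitted by time $t$ is
\[
s(t)=\exp\Big(-\lambda\int_0^t\big(1-\Theta'(r+\xi)\big)dr\Big)\ge1-2\lambda\tau .
\]
For any survival function $\tilde s$, consider the following process. It evolves with the generator $\Theta'(t+\xi)\Lc$ until a random, possibly infinite, time with survival function $\tilde s$. It then undergoes the jump $\Phi$, and afterwards it evolves with $\Lc$. Its correlations $K[\tilde s]$ are affine in $\tilde s$, and $K[1]=K^\xi$. By conditioning on the first omitted jump, we see that $K[s]=K$. Put $\kappa=4\lambda\tau<1$ and $s_1=1-(1-s)/\kappa$, so that $1/2\le s_1\le1$. Then
\begin{equation}\label{mix}
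K=(1-\kappa)K^\xi+\kappa K[s_1].
\end{equation}

The correlations $K[s_1]$ are those of the system together with a flag qubit, initially in the state $|0\rangle$, with the coupling operators
\[
\sqrt{\gamma_k\Theta'(t+\xi)}\;S_k\otimes|0\rangle\langle0|,\qquad\sqrt{\gamma_k}\;S_k\otimes|1\rangle\langle1|,\qquad\sqrt{-\frac{\gamma_ks_1'(t)}{\lambda s_1(t)}}\;S_k\otimes|1\rangle\langle0| .
\]
The resulting generator, taken to be constant for $t\le0$, satisfies (\ref{lip}) with $\nu=C/\tau$. We apply Theorem \ref{T2} and regard the flag as part of the observer. This reproduces $K[s_1]$ to within $\eps/\kappa$ with energy at most $C\tau^{-1}(\kappa/\eps)^{1/2+1/N}$, provided that $\eps/\kappa$ is small. These bounds are uniform in $\xi$. Since $K[s_1]$ is continuous in $\xi$, finitely many values of $\xi$ suffice to reproduce its average to within $2\eps/\kappa$.

We now average (\ref{mix}) over $\xi$ and combine the two observers with the weights $1-\kappa$ and $\kappa$. The error is $O(\eps)$, and by (\ref{cheap}) the energy is at most
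\[
C\eps^{-1/N}\Big(\tau^{-1}\log(1/\eps)+\sqrt{\tau/\eps}\Big).
\]
Choosing $\tau=\eps^{1/3}$ and recalling Theorem \ref{T1}, we arrive at the following theorem.

\begin{theorem}\label{T3}
Let $\Lc$ be of the form (\ref{pauli}) and let $\eta>0$. Then $c\eps^{-1/3}\le E_2(\eps)\le C_\eta\eps^{-1/3-\eta}$ for all small $\eps>0$.
\end{theorem}

\section{The Master Equation}\label{S7}
We finally consider the case $n=1$. Define
\begin{equation}\label{lam}
\lambda_*=\inf\big\{\lambda\ge0:\ \Lc-i[G,\cdot]+\lambda\,\id\text{ is completely positive for some }G=G^*\big\},
\end{equation}
with $\inf\emptyset=\infty$. This is a semidefinite program. Its value is the least jump rate in a representation $\Lc=i[G,\cdot]+\lambda(\Phi-\id)$ with $\Phi$ a channel. We write $\ell=\log(1/\eps)$.

\subsection{Lower bound}
Consider a sequence of $(1,\eps)$-realizations with $\eps\to0$ and $E=O(\ell)$. Write $V^*e^{-iHt}V=I+tM(t)$. Since $H\ge0$, the function $M$ is analytic in the lower half plane, and $\|M\|\le E$ there and on the real axis. Also, $M(-t)=-M(t)^*$ for real $t$. The map
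\[
x\mapsto V^*x(t)V-(I+tM)^*x(I+tM)=V^*e^{iHt}\big(x\otimes(I-|\Omega\rangle\langle\Omega|)\big)e^{-iHt}V
\]
is completely positive. Dividing by $t>0$, we see that the map
\begin{equation}\label{near}
x\mapsto\Lc(x)-M(t)^*x-xM(t)
\end{equation}
is within $C(\eps/t+t+tE^2)$ of a completely positive map. This distance is $O(1/\ell)$ on the interval $\mathcal I=[\eps\ell,\ell^{-3}]$.

Write $M=mI+M_0$ with $\tr M_0=0$. In the coefficient matrix of (\ref{near}), the number $m$ enters only the entry $(0,0)$, through $-2\re m$. The matrix $M_0$ enters only the other entries of the first row and column. Considering $2\times2$ minors, we find that on $\mathcal I$,
\begin{equation}\label{minor}
\|M_0\|^2\le C(1+|\re m|)=O(\ell).
\end{equation}

Put $a=\eps\ell^2$, $b=\ell^{-4}$ and $\chi(t)=bt/((t-ia)(b+it))$. The function $\chi(t)/t$ is analytic in the lower half plane and decays like $|t|^{-2}$. Hence $\int_\R M_0(t)\chi(t)\,dt/t=0$. Since $\chi(-t)=\overline{\chi(t)}$, this says that the Hermitian part of $\int_0^\infty M_0\chi\,dt/t$ is zero. For $t>0$,
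\[
|\chi(t)-1_{[a,b]}(t)|\le\min(t/a,a/t)+\min(t/b,b/t).
\]
With respect to $dt/t$, the right hand side has integral $O(1)$ over $\mathcal I$ and $O(1/\ell)$ outside $\mathcal I$. Using (\ref{minor}) on $\mathcal I$ and $\|M\|=O(\ell)$ elsewhere, we conclude that the Hermitian part of $\int_a^bM_0\,dt/t$ is $O(\sqrt\ell)$.

Let $\bar M$ be the average of $M$ over $[a,b]$ with respect to $dt/t$. Since $\log(b/a)=(1+o(1))\ell$, we can write $\bar M=-\frac\lambda2I-iG+O(\ell^{-1/2})$, where $G=G^*$ and
\[
0\le\lambda\log(b/a)=\frac2d\int_a^b\tr\big(V^*(I-\cos Ht)V\big)\frac{dt}{t^2}\le\pi E .
\]
Here we used $\int_0^\infty(1-\cos\omega t)t^{-2}dt=\pi\omega/2$ for $\omega\geq0$. Thus $\lambda$ is bounded. Averaging (\ref{near}) shows that $\Lc-i[G,\cdot]+\lambda\,\id$ is within $o(1)$ of a completely positive map. As in (\ref{minor}), the traceless part of $G$ is then bounded. Hence, every limit point of $\lambda$ is feasible in (\ref{lam}). This shows that $\liminf E/\ell\ge\lambda_*/\pi$. In particular, no such sequence exists if $\lambda_*=\infty$.

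\subsection{Upper bound}
Now let $\Lc$ be nondegenerate, and call a map \emph{interior} if its coefficient matrix is positive definite. The map $\Lc+\lambda\,\id$ is interior for large $\lambda$, and so $\lambda_*<\infty$. Fix any $\lambda>\lambda_*$. By taking a convex combination with a nearly optimal solution of (\ref{lam}), we can write $\Lc=i[G,\cdot]+\lambda(\Phi-\id)$, where $G\ge0$ and $\Phi$ is an interior channel. The Dyson series in $\Phi$ then gives
\begin{equation}\label{dyson}
\Lambda_t(x)=e^{iGt}\big(e^{-\lambda t}x+(1-e^{-\lambda t})\Xi_t(x)\big)e^{-iGt},
\end{equation}
where $\Xi_t$ is a smooth curve of interior channels with $\Xi_0=\Phi$. We extend it from $[0,T]$ to a smooth $2T$-periodic curve of interior channels. The two functions of time $e^{-\lambda t}$ and $\Xi_t$ will be generated by two clocks.

The first clock consists of $\lceil1/\eps\rceil$ oscillators in a product coherent state $\phi$, with frequencies and mean excitation numbers
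\begin{equation}\label{modes}
\omega_j=\frac{(2j+1)\pi}T,\qquad n_j=\frac{2\lambda T}{\pi^2(2j+1)^2},\qquad0\le j<\lceil1/\eps\rceil .
\end{equation}
Its Hamiltonian is $H_1=\sum\omega_ja_j^*a_j$, where the $a_j$ are annihilation operators. Using the Fourier series of the triangle wave, we have for $0\le t\le T$,
\begin{equation}\label{triangle}
2\sum_jn_j(1-\cos\omega_jt)=\lambda t+O(\eps),\qquad\sum_j\omega_jn_j=\frac\lambda\pi\,\ell+O(1).
\end{equation}
Hence $|\langle\phi,e^{-iH_1t}\phi\rangle|^2=e^{-\lambda t}+O(\eps)$.

The second clock has Hamiltonian $H_2$ with levels $\pi k/T$, $k\ge0$. Its initial amplitudes $c_k$ are proportional to $(k+k_0)^{-2}$, so that its mean energy is finite. Let $\Pi(dr)$ be its covariant phase measurement, with outcome $r$ modulo $2T$; see \cite{Hol82}. At time $t$, the outcome has density $(2T)^{-1}|\sum_kc_ke^{i\pi k(r-t)/T}|^2$. Therefore, the mean of $e^{i\pi jr/T}$ is $w_je^{i\pi jt/T}$, where
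\[
(1+|j|/k_0)^{-2}\le w_j=\sum_kc_kc_{k+|j|}\le1 .
\]
Let $\tilde\Xi_r$ be obtained by dividing the $j$th Fourier coefficient of $\Xi$ by $w_j$. As $k_0\to\infty$, this curve converges uniformly to $\Xi$. It is unital and preserves adjoints, and so it consists of channels for some $k_0$ which does not depend on $\eps$. The mean of $\tilde\Xi_r$ at time $t$ is exactly $\Xi_t$.

On the tensor product of $\C^d$ and the two clocks, let $H'=G+H_1+H_2$ and let $V'$ be the isometry which prepares the clocks. Define the channel
\[
\mathcal D(x)=x\otimes|\phi\rangle\langle\phi|\otimes I+\int\tilde\Xi_r(x)\otimes(I-|\phi\rangle\langle\phi|)\otimes\Pi(dr).
\]
By (\ref{dyson}), $V'^*e^{iH't}\mathcal D(x)e^{-iH't}V'=\Lambda_t(x)+O(\eps)$ on $[0,T]$. By Stinespring's theorem, $\mathcal D(x)=\mathcal J^*(x\otimes I)\mathcal J$ for an isometry $\mathcal J$ into a space $\C^d\otimes\mathfrak H_o$. Since $V'^*\mathcal D(x)V'=x$ for all $x$, the isometry $\mathcal JV'$ has the form $\psi\mapsto\psi\otimes\Omega$. Let $H=\mathcal JH'\mathcal J^*$ on the range of $\mathcal J$, and $H=0$ on its complement. This closed observer has error $O(\eps)$, and by (\ref{triangle}) its energy is $\lambda\ell/\pi+O(1)$. Letting $\lambda\downarrow\lambda_*$ completes the proof of our last theorem.

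\begin{theorem}\label{T4}
For every generator, $\liminf_{\eps\to0}E_1(\eps)/\log(1/\eps)\ge\lambda_*/\pi$. If $\Lc$ is nondegenerate, then $\lambda_*<\infty$ and
\[
\lim_{\eps\to0}\frac{E_1(\eps)}{\log(1/\eps)}=\frac{\lambda_*}\pi .
\]
\end{theorem}

\section{Illustrative Example}
Consider the plant of \cite{Pet14}, which is a qubit with zero Hamiltonian whose spin component $\sigma_1$ is to be observed. If $\sigma_1$ is coupled to a field at the rate $\gamma>0$, then
\[
\Lc(x)=\gamma(\sigma_1x\sigma_1-x).
\]
The variable $\sigma_1$ is conserved, while the mean values of $\sigma_2$ and $\sigma_3$ decay like $e^{-2\gamma t}$. The $(0,0)$ coefficient of the map in (\ref{lam}) is $\lambda-\gamma$, and $\lambda=\gamma$ is feasible. Hence $\lambda_*=\gamma$.

This generator is degenerate, but the lower bound in Theorem \ref{T4} is still attained. Take the parameters (\ref{modes}) with $\lambda=\gamma$, put the oscillators in their vacuum state, and let
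\[
H=\sum_j\omega_j\big(a_j-\sqrt{n_j}\,\sigma_1\big)^*\big(a_j-\sqrt{n_j}\,\sigma_1\big).
\]
Up to a constant, each term is the Hamiltonian of the single mode observer of \cite{Pet14}. In the notation of that paper, $R_o=\frac12\omega_jI$ and $\beta=(-\omega_j\sqrt{n_j},0)^T$. When $\sigma_1=\pm1$, the $j$th oscillator evolves into the coherent state with amplitude $\pm\sqrt{n_j}(1-e^{-i\omega_jt})$, with the same phase factor for both signs. By (\ref{triangle}), the mean values of $\sigma_2$ and $\sigma_3$ are therefore multiplied by
\[
\exp\Big(-4\sum_jn_j(1-\cos\omega_jt)\Big)=e^{-2\gamma t}+O(\eps),
\]
and the energy is $\sum\omega_jn_j=(\gamma/\pi)\log(1/\eps)+O(1)$. Thus, to leading order, no closed system reproduces this master equation with less energy than this bank of linear observers. Combining this with Theorems \ref{T2} and \ref{T3}, we obtain
\[
E_1(\eps)=\Big(\frac\gamma\pi+o(1)\Big)\log\frac1\eps,\qquad E_2(\eps)=\eps^{-1/3+o(1)},\qquad E_n(\eps)=\eps^{-1/2+o(1)}\quad(n\ge3).
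\]
In other words, a closed observer with energy $E$ can imitate the continuous monitoring of $\sigma_1$ with an exponentially small error in the mean values. However, its error in the two-time correlations is at least of order $E^{-3}$, and its error in the four-time correlations is at least of order $E^{-2}$.

\section{Conclusions}
We have studied the energy needed to replace the fields acting on a finite level quantum system by a closed, directly coupled observer. For every dissipative generator, the correlations at any fixed number $n\ge3$ of times need the energy $\eps^{-1/2+o(1)}$, and the correlations at four times cannot be reproduced exactly. The master equation of a nondegenerate generator needs only logarithmic energy. For two times, the exponent lies between $1/3$ and $1/2$, and both values occur. We have not determined the two-time exponent for general generators. We have also not decided whether exact realizations of infinite energy exist for $n=2$ or $n=3$.

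\end{document}
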